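# Minimax Change-point Detection in High-dimensional Nonparametric Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clique marginals determine a graphical model, so a known graph should help to detect changes in a high-dimensional joint distribution. We determine how much it helps. The observations are independent $p$-dimensional vectors whose log-densities are sums of $s$-smooth functions of at most $r$ coordinates, arranged on a graph of bounded degree. No parametric form and no weak dependence among the coordinates are assumed. For every $s>0$, the number of observations needed to detect a change of squared Hellinger size $\delta$ is of exact order $n_*=p^{-1/2}(p/\delta)^{1+r/(4s)}$. For fixed $\delta$, this is $o(p)$ precisely when $s>r/2$. In that case, a change with $\Delta\gtrsim n_*$ observations on each side can be located within $\delta^{-1}+n_*^2/\Delta$ observations, which is also optimal. If the graph is unknown and $r\ge2$, the required sample size is larger by a factor $\sqrt p$, up to a logarithm. The procedure combines a graph-guided energy distance with an estimate of the log-likelihood ratio that is debiased to arbitrarily high order. It runs in polynomial time, handles multiple change-points, and controls false detections in finite samples even when the graph is wrong.

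## 1 Introduction

Much of the theory of high-dimensional change-point detection concerns a specified feature of the distribution, such as the mean (Wang and Samworth, 2018) or the moments up to a given order (Luo et al., 2026). Distance-based methods aim at arbitrary changes (Matteson and James, 2014). When the dimension $p$ is large relative to the sample size $n$, however, the Euclidean energy distance responds only to low-order moments (Chakraborty and Zhang, 2021; Yan and Zhang, 2023).

Chakraborty, Wang and Zhang (2021) use a distance that adds contributions from small groups of coordinates, and thereby detect changes in low-dimensional marginals. They then ask how the groups should be chosen and whether the whole joint distribution can be captured. They observe that the cliques of a known graph suffice for identification, and their simulations suggest a gain in efficiency. They give no rate for this gain and leave unknown graphs to future work. Their limit theory also requires interpoint distances to concentrate, which can fail under strong dependence. More recent nonparametric procedures include those of Zhao and Feng (2026), who aggregate marginal changes, and Cai, Xu and Zhou (2026), who allow temporal dependence.

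Optimal testing rates are known in three neighbouring settings. In a fixed dimension $r$, the squared separation rate for $s$-smooth densities is $n^{-4s/(4s+r)}$ (Ingster and Suslina, 2003; Arias-Castro et al., 2018). For additive signals in Gaussian white noise, evidence can be pooled across independent components (Gayraud and Ingster, 2012). For discrete Bayesian networks, order $\sqrt p$ observations suffice under balance conditions when the graph is known, and order $p$ are needed when it is not (Canonne et al., 2017; see also Daskalakis and Pan, 2017). Parametric undirected models are treated by Daskalakis et al. (2019) and Kim et al. (2021). Nonparametric graphical models have been studied for density estimation (Vandermeulen et al., 2024; Bartl and Eckstein, 2025). To our knowledge, their optimal testing rate in growing dimension has not been determined.

This paper determines that rate. Let $\delta$ be the size of the change in Bhattacharyya distance, which is equivalent to squared Hellinger distance when $\delta\le1$, and put
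$$n_*(\delta)=\frac1{\sqrt p}\Big(\frac p\delta\Big)^{1+r/(4s)}.\tag{1}$$
The contributions are as follows.

1. We prove that order $n_*(\delta)$ observations are necessary and sufficient to detect a change when both segments have comparable length (Theorems 3.2 and 3.4). This holds for every smoothness $s>0$ and every fixed interaction strength. The lower bound uses independent blocks of coordinates, so long-range dependence affects only the constant.

2. For $s>r/2$, we prove that the optimal localization error is of order $\delta^{-1}+n_*(\delta)^2/\Delta$, where $\Delta$ is the length of the shorter segment (Theorems 3.3 and 3.4).

3. We give an algorithm that returns one short interval for each of an unknown number of change-points. Its protection against false detections requires only independence over time (Theorems 3.1 and 3.2).

4. We show that knowing the graph is worth a factor $\sqrt p$ in sample size, up to a factor $\log p$ (Theorem 4.1).

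The results cover all $\delta\le1$ and a polynomial range of larger changes, for which $n$ can be much smaller than $\sqrt p$.

The main difficulty is that, under strong dependence, clique averages in distant parts of the graph fluctuate together. A sum of squared differences of such averages then has noise of order $p/n$. We avoid this by pairing the clique averages with estimated potentials. Their inner product targets the symmetrized Kullback–Leibler divergence, by a classical identity also used by Daskalakis et al. (2019). The pairing works only if the estimation errors at distant vertices are uncorrelated, apart from a remainder far smaller than the usual nonparametric error. Theorem 2.1 constructs such an estimator.

*Notation.* Write $[p]=\{1,\dots,p\}$, and let $x_S$ and $x_{-S}$ be the coordinates of $x$ inside and outside $S$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $Pf=\int f\,dP$. A dyadic number is one of $1,2,4,\dots$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $r,K,s,\beta,b,\kappa$ introduced below, unless stated otherwise.

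## 2 Graph-guided homogeneity tests

### 2.1 Smooth graphical models

The Hölder norm $\|f\|_{\mathcal H^s}$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of the highest order.

**Definition 2.1.** Fix integers $r,K\ge1$ and numbers $s,\beta>0$. An *interaction structure* is a family $\mathcal I$ of nonempty subsets of $[p]$, each of size at most $r$, such that every coordinate lies in at most $K$ of them. The class $\mathcal P(\mathcal I)$ consists of the distributions on $[0,1]^p$ with density proportional to $e^V$, where
$$V(x)=\sum_{S\in\mathcal I}V_S(x_S),\qquad \|V_S\|_{\mathcal H^s}\le\beta .$$

For $r=2$, these are the smooth pairwise Markov random fields on a graph of bounded degree. Bayesian networks of bounded degree with smooth positive conditional densities are also included, with each $S$ consisting of a node and its parents. Since $\beta$ is arbitrary, the class contains models with phase transitions, such as lattice ferromagnets at low temperature (Griffiths, 1969).

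We measure a change by the Bhattacharyya distance
$$B(P,Q)=-\log\int\sqrt{dP\,dQ}.$$
The squared Hellinger distance is $1-e^{-B}$, and total variation distance $\epsilon$ implies $B\ge\epsilon^2/2$. Thus $B$ refers to the full $p$-dimensional law.

### 2.2 Graph-guided energy distance in high dimensions

For dyadic $M$, consider the piecewise polynomials of degree less than $\lceil s\rceil$ on the partition of $[0,1]$ into $M$ equal intervals. These spaces are nested. Choose an orthonormal basis $e_0=1,e_1,\dots$ of $L^2[0,1]$ whose first $\lceil s\rceil M$ elements span the space at resolution $M$.

For a multi-index $j$, put $\phi_j(x)=\prod_ie_{j_i}(x_i)$. Let $\Lambda$ be the set of nonzero multi-indices whose support lies in some $S\in\mathcal I$. Let $\Lambda_M\subset\Lambda$ consist of those with all entries below $\lceil s\rceil M$, and let $\Pi_M$ be the tensor-product projection at resolution $M$. Local Legendre expansions and Taylor's theorem give, for functions $f$ of boundedly many variables,
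$$\sup_x\sum_{k<\lceil s\rceil M}e_k(x)^2\le CM,\qquad \|f-\Pi_Mf\|_\infty\le CM^{-s}\|f\|_{\mathcal H^s}.\tag{2}$$

For $P,Q\in\mathcal P(\mathcal I)$, define
$$\Phi=(\phi_j)_{j\in\Lambda_M},\quad d=P\Phi-Q\Phi,\quad \Sigma=\operatorname{cov}_P\Phi+\operatorname{cov}_Q\Phi,\quad D=pM^r .$$
The semimetric $\|\Phi(x)-\Phi(x')\|^2$ is a sum of terms indexed by $\mathcal I$, like the square of the graph-guided distance of Chakraborty, Wang and Zhang (2021). Its energy distance equals $2\|d\|^2$. Write also $\ell=\log(dP/dQ)$ and $\ell^{>}=\ell-\Pi_M\ell$.

**Lemma 2.1.** *For $P,Q\in\mathcal P(\mathcal I)$ and dyadic $M$:*

*(i) $\operatorname{tr}\Sigma\le CD$, $\ \|\Sigma\|\le Cp$ and $\|\Sigma\|_F^2\le C(D+p^2)$.*

*(ii) Under either $P$ or $Q$, $\ |\mathbb E\ell^{>}|\le CpM^{-2s}$ and $\operatorname{var}\ell^{>}\le C(pM^{-2s}+p^2M^{-4s})$.*

*(iii) $\|d\|^2\ge cB(P,Q)-CpM^{-2s}$.*

**Remark 2.1.** The term $p^2$ in (i) cannot be removed. Indeed, $\|\Sigma\|_F\ge\operatorname{var}\{p^{-1/2}\sum_ie_1(X_i)\}$, which has order $p$ when the coordinates are correlated at long range. The inner product of two independent empirical versions of $d$, each based on $m$ observations per sample, has null standard deviation $\|\Sigma\|_F/m$. It therefore cannot resolve $\|d\|^2\asymp1$ with $m\ll p$.

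### 2.3 Estimating the potentials

Let $s>r/2$ and $\kappa\in(0,1/2]$. We estimate $\theta_j=\langle V,\phi_j\rangle$ from $m$ independent observations. Let $\bar M$ and $M_0$ be the largest dyadic numbers not exceeding $m^{(1-\kappa)/r}$ and $m^{\kappa/(4s)}$, respectively. Put $\eta=M_0^{r-2s}$, and let $J$ be the smallest positive integer with $\eta^J\le\bar M^{-2s}$. For $1\le t\le J$, let $M_t$ be the largest dyadic number not exceeding $\min\{\bar M,M_0\eta^{-t/(2s)}\}$. Then $M_J=\bar M$, and $J$ stays bounded as $m$ grows.

Split the data into $2+(1+J+\dots+J^{J-1})$ batches of equal size, using the same split for all vertices. Write $\mathbb P$ for the average over the batch in use. Fix a vertex $i$. Let $\varphi_t$ be the vector of functions $\phi_j$ with $j\in\Lambda_{M_t}$ and $j_i\neq0$, and let $\mathcal F_t$ be their span. The target is the local energy $U=V-\int V\,dx_i$. The conditional density of $X_i$ is proportional to $e^U$, and $\int\varphi_t\,dx_i=0$. Hence
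$$\mathbb E\big[\varphi_t(X)e^{-U(X)}\mid X_{-i}\big]=0.\tag{3}$$

*Step 1.* On the first batch, minimize the convex function $\mathbb Pe^{-g}$ over $g\in\mathcal F_0$. The minimizer $g_0$ is the level-0 estimator.

*Step 2.* On the second batch, compute $A_t=\{\mathbb P[\varphi_t\varphi_t^\top e^{-g_0}]\}^{-1}$ for $1\le t\le J$.

*Step 3.* To form a level-$t$ estimator, take $J$ level-$(t-1)$ estimators $g^1,\dots,g^J$ that share Steps 1 and 2 but otherwise use disjoint batches. With one fresh batch, set
$$\mathcal E=e^{-g_0}\sum_{k=0}^J\frac1{k!}\prod_{a=1}^k(g_0-g^a),\qquad g=g^1+\varphi_t^\top A_t\,\mathbb P[\varphi_t\mathcal E].\tag{4}$$

*Step 4.* For $j\in\Lambda$, set $\hat\theta_j=\langle g,\phi_j\rangle$, where $g$ is the level-$J$ estimator at the smallest vertex in the support of $j$. If any step is undefined, set $\hat\theta=0$.

Step 1 is the interaction screening estimator of Vuffray et al. (2016) and Shah et al. (2021), applied on a sieve. Estimating Taylor terms by products of independent copies is a known device for reducing bias (Robins et al., 2008; Koltchinskii and Li, 2023). We iterate it while increasing the resolution. This allows almost $m$ coefficients per vertex, and it controls the bias conditionally on all other coordinates.

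**Theorem 2.1.** *Let $s>r/2$, $P\in\mathcal P(\mathcal I)$ and $m\ge C$. There is an event $\Omega$ with $\Pr(\Omega^c)\le Cpm\exp(-cm^{\kappa/2})$ on which $(\hat\theta_j-\theta_j)_{j\in\Lambda_{\bar M}}=Z+R$, where*
$$\mathbb E[\langle v,Z\rangle^2\mathbf 1_\Omega]\le\frac{C\|v\|^2}{m}\ \text{ for every vector } v,\qquad \mathbb E[\|R\|^2\mathbf 1_\Omega]\le Cp\bar M^{-2s}.$$

The squared remainder per vertex is of order $m^{-2s(1-\kappa)/r}$, which for small $\kappa$ is below even the parametric rate $1/m$.

### 2.4 Two-sample test

Take $2m$ observations from each of $P$ and $Q$, and a tuning parameter $\rho\in(0,p]$. Let $M$ be the smallest dyadic number with $pM^{-2s}\le\rho$, and put
$$\lambda=\min\{1,\,M^r/(m\rho)\}.$$
If $s>r/2$, use the first halves of the samples to compute $\hat v=(\hat\theta_{P,j}-\hat\theta_{Q,j})_{j\in\Lambda_M}$. If $s\le r/2$, put $\hat v=0$. Let $\hat d$ be the difference between the averages of $\Phi$ over the second halves. The *witness function* is
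$$W(x)=\langle\hat v+\lambda\hat d,\ \Phi(x)\rangle.\tag{5}$$
Its first part estimates $\ell$ up to a constant. Its second part is the witness of the energy distance, and it dominates the error of the first part when $\|d\|$ is large.

Given $3m$ observations from each sample, choose $\rho=\rho_m$ with $n_*(\rho_m)=m$, and compute $W$ from the first $2m$ of each. The two-sample statistic $T$ is the average of $W$ over the last $m$ observations from $P$, minus its average over the last $m$ from $Q$.

## 3 High-dimensional change-point detection

### 3.1 Problem statement

Let $X_1,\dots,X_n$ be independent random vectors in $[0,1]^p$. There are unknown integers $0=\nu_0<\nu_1<\dots<\nu_{N+1}=n$ such that $X_t\sim P_a$ for $\nu_{a-1}<t\le\nu_a$, with $P_a\ne P_{a+1}$. The null hypothesis is $N=0$. Put $\Delta_a=\min(\nu_a-\nu_{a-1},\nu_{a+1}-\nu_a)$. An interval *contains* the change-point $\nu$ if it includes both $\nu$ and $\nu+1$.

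### 3.2 A multiscale sign procedure

**Algorithm 1.** The inputs are the data, the structure $\mathcal I$, the parameters $r,s,\kappa$ and a level $\alpha\in(0,1)$.

1. For each dyadic $h\le n/3$, put $L_h=\lceil13\log\{n^2/(\alpha h^2)\}\rceil$ and $m_h=\lfloor h/(3L_h)\rfloor$. Skip $h$ if $m_h=0$.
2. For each interval $(t,t+3h]\subset(0,n]$ with $t$ a multiple of $h$, take $L_h$ disjoint groups of $3m_h$ observations from its first third, and likewise from its last third. Pair the groups and compute $T$ for each pair.
3. Call the interval *significant* if at least $0.7L_h$ of these statistics are positive.
4. Report a shortest significant interval and discard all intervals that meet it. Repeat until no significant interval remains.

Step 4 is a narrowest-over-threshold rule (Baranowski et al., 2019). Intervals are reported in a similar way by Pilliat et al. (2023) and Fryzlewicz (2024). The computation consists of averages, matrix inversions and small convex programs. It takes time polynomial in $n$ and $p$, and requires neither $\beta$ nor a normalizing constant.

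### 3.3 Assumptions

**Assumption 3.1.** All segment distributions belong to $\mathcal P(\mathcal I)$ for a known structure $\mathcal I$.

Potentials may vanish, so $\mathcal I$ need only contain the interactions of each segment.

**Assumption 3.2.** The fixed exponent $b\ge0$ satisfies
$$b\le1-\frac{2s}r\quad\text{if }s\le\frac r2,\qquad\qquad b<\frac{(2s-r)^2}{8s^2-2sr+r^2}\quad\text{if }s>\frac r2.$$

The upper bounds apply to signal sizes $\delta\le p^b$. The choice $b=0$ is always allowed, so Assumption 3.2 places no restriction on $\delta\le1$. For $s>r/2$, we run the estimator of Section 2.3 with
$$\kappa=\frac{\tau-\tau'}{2\tau},\quad\text{where}\quad\tau=\frac{2s}r,\quad\omega=1+\frac1{2\tau}-\frac1{2(1-b)},\quad\tau'=\max\Big\{1,\frac2\omega-1\Big\}.\tag{6}$$
In this case the condition on $b$ reads $1-b>\tau(\tau+1)/(2\tau^2-\tau+1)$, which gives $\omega>2/(\tau+1)$. Hence $1\le\tau'<\tau$ and $0<\kappa<1/2$.

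### 3.4 Analysis under the null

**Theorem 3.1.** *For arbitrary segment distributions on $[0,1]^p$, with probability at least $1-\alpha$ every interval reported by Algorithm 1 contains a change-point. In particular, the test that rejects when some interval is reported has level $\alpha$.*

### 3.5 Power analysis

The next result says that a short block of new observations can be assigned to $P$ or $Q$ by averaging the witness. It underlies both detection and localization. Write $\bar W_k$ for the average of $W$ over $k$ new observations.

**Proposition 3.1.** *Under Assumption 3.2, for each $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Let $P\neq Q$ belong to $\mathcal P(\mathcal I)$, let $\rho\le p^b$, and let $m\ge\max\{n_*(\rho),C_\alpha\}$. If $s\le r/2$, suppose also that $m=n_*(\rho)$. Put*
$$k_0=\frac1\rho+\frac{n_*(\rho)^2}m.$$
*With probability at least $1-\alpha$ over the data used in (5), there is a number $c_*$ such that, for all integers $k\ge k_0/2$,*
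$$P^{\otimes k}(\bar W_k\le c_*)+Q^{\otimes k}(\bar W_k\ge c_*)\le\frac{C_\alpha\,\rho}{B(P,Q)}.$$

**Corollary 3.1.** *Under Assumption 3.2, if $P,Q\in\mathcal P(\mathcal I)$, $\ 0<\delta\le\min\{B(P,Q),p^b\}$ and $m\ge Cn_*(\delta)$, then $\Pr(T>0)\ge0.9$.*

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, let $0<\delta_a\le\min\{B(P_a,P_{a+1}),p^b\}$. Suppose that, for $a=1,\dots,N$ and a sufficiently large constant $C$,*
$$\Delta_a\ge w_a:=C\,n_*(\delta_a)\log\Big(e+\frac n{\alpha\,n_*(\delta_a)}\Big).$$
*Then, with probability at least $1-\alpha$, Algorithm 1 reports exactly $N$ intervals, and the $a$-th from the left contains $\nu_a$ and has length at most $w_a$.*

The number $N$ may grow with $n$, and the algorithm does not use the $\delta_a$. If $\Delta_a$ is at least a fixed fraction of $n$, the condition reduces to $n\ge C'n_*(\delta_a)$, with no logarithmic factor.

**Remark 3.1.** For pairwise models with $s=2$, a change of fixed Hellinger size is detected from order $p^{3/4}$ observations. With $s=4$, Assumption 3.2 allows $b=0.3$, and a change of size $p^{0.3}$ is detected from order $p^{0.2875}$ observations. In both cases the average change per coordinate, $\delta/p$, tends to zero polynomially.

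### 3.6 Location estimator and its rate

For an integer $\Delta\ge1$, let $\mathcal M(\delta,\Delta)$ be the set of models with a single change-point $\nu$ such that $P_1,P_2\in\mathcal P(\mathcal I)$, $B(P_1,P_2)\ge\delta$ and $\min(\nu,n-\nu)\ge\Delta$. The following estimator uses $\delta$ and $\Delta$, a large integer $G$ and a small constant $c_1\le1$.

Put $m=\lfloor\Delta/4\rfloor$, $\rho=c_1\delta$ and $k=\lceil k_0\rceil$. Compute $W$ from the first $2m$ and the last $2m$ observations. Divide the rest into consecutive blocks of length $k$, drop an incomplete last block, and average $W$ over each block. Let $\hat c$ be the midpoint between the smallest of the first $G$ averages and the largest of the last $G$. Label each remaining block $+1$ if its average exceeds $\hat c$, and $-1$ otherwise. Let $\hat\nu$ be an endpoint of a labelled block at which the cumulative sum of labels is largest.

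**Theorem 3.3.** *Let $s>r/2$, and let Assumption 3.2 hold. For each $\alpha\in(0,1)$, there are $G$, $c_1$ and $C_\alpha$ such that, if $\delta\le p^b$ and $\Delta\ge C_\alpha n_*(\delta)$, every model in $\mathcal M(\delta,\Delta)$ satisfies*
$$\Pr\bigg\{|\hat\nu-\nu|<C_\alpha\Big(\frac1\delta+\frac{n_*(\delta)^2}\Delta\Big)\bigg\}\ge1-\alpha.$$

When the error bound is at most one, the change-point is recovered exactly.

### 3.7 Lower bounds

**Theorem 3.4.** *Suppose that at least $c_0p$ members of $\mathcal I$ have exactly $r$ elements. There is $c>0$, depending also on $c_0>0$, such that the following hold for $0<\delta\le cp$ and $n\ge3\Delta$.*

*(i) If $\Delta\le cn_*(\delta)$, then for every test, the type I error under the uniform distribution and the largest type II error over $\mathcal M(\delta,\Delta)$ sum to at least $0.9$.*

*(ii) If $\Delta\ge n_*(\delta)$, then for every estimator $\tilde\nu$, some model in $\mathcal M(\delta,\Delta)$ satisfies*
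$$\Pr\bigg\{|\tilde\nu-\nu|\ge\frac12\Big\lfloor c\Big(\frac1\delta+\frac{n_*(\delta)^2}\Delta\Big)\Big\rfloor\bigg\}\ge0.45.$$

The rates are therefore sharp for each such structure, including every chain and grid.

## 4 The value of graph information

Suppose now that each $P_a$ lies in $\mathcal P(\mathcal I_a)$ for an unknown structure $\mathcal I_a$, which may differ between segments. For every $r$-subset $S$ of coordinates, run Steps 1–3 of Algorithm 1 on the $r$-dimensional data, with structure $\{S\}$, exponent $b=0$ and level $\alpha/p^r$. Call an interval significant if it is significant for some $S$, and then apply Step 4. Put
$$n_\circ(\delta)=\sqrt p\;n_*(\delta)=(p/\delta)^{1+r/(4s)}.$$

**Theorem 4.1.** *Let $p\ge r\ge2$ and $s>0$.*

*(i) For $0<\delta_a\le\min\{B(P_a,P_{a+1}),p\}$, the statement of Theorem 3.2 holds for this procedure with*
$$w_a=C\,n_\circ(\delta_a)\Big\{\log p+\log\Big(e+\frac n{\alpha\,n_\circ(\delta_a)}\Big)\Big\}.$$

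*(ii) If $0<\delta\le cp$, $n\ge3\Delta$ and $\Delta\le cn_\circ(\delta)$, then the conclusion of Theorem 3.4(i) holds when the type II error is also maximized over $\mathcal I$.*

Thus a known graph multiplies the effective sample size by $\sqrt p$, up to a factor $\log p$. Without the graph, no method detects all changes of fixed Hellinger size from $O(p)$ observations, whatever the value of $s$.

## 5 Future directions

We have found the optimal detection and localization rates for changes in the joint distribution of a smooth graphical model, without assuming weak dependence. Several questions remain. We do not know whether (1) stays optimal for changes larger than Assumption 3.2 allows, or whether Theorem 3.3 extends to $s\le r/2$. The procedure uses the smoothness $s$, and the potentials must be bounded on the unit cube. Adaptive and rank-based versions would be useful. Finally, the constants grow quickly with $\beta$, $K$ and the depth $J$, and we have not studied the procedure numerically. A practical version will probably need less sample splitting.

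# Supplementary Materials

Sections A and B prove Lemma 2.1 and Theorem 2.1. Section C analyses the witness function, Section D proves the change-point guarantees, and Section E proves the lower bounds.

## A Proof of Lemma 2.1

For $S\subset[p]$, let $\bar S$ be the union of $S$ and all members of $\mathcal I$ that meet it. We use two facts about a law in $\mathcal P(\mathcal I)$.

**(F1)** If $|S|\le rK$, the conditional density of $X_S$ given $X_{-S}$ lies in $[c,C]$ and has Hölder norm at most $C$. This holds because it is proportional to the exponential of a sum of boundedly many potentials. It depends only on the coordinates in $\bar S$. By averaging, the marginal density of $X_S$ satisfies the same bounds.

**(F2)** Let $S$ range over $\mathcal I$, or over the singletons. Suppose that $Y_S$ depends only on the coordinates in $\bar S$ of one or several independent observations, and has mean zero given all coordinates outside $S$. Then $\mathbb EY_SY_{S'}=0$ whenever $S\cap\bar{S'}=\emptyset$. Each $S$ has boundedly many exceptions $S'$, so
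$$\mathbb E\Big(\sum_SY_S\Big)^2\le C\sum_S\mathbb EY_S^2.$$
This use of conditional centring goes back to Besag (1974); see also Comets and Janžura (1998).

*Part (i).* Assign each $j\in\Lambda_M$ to a set $S(j)\in\mathcal I$ containing its support. Write $\Phi=\Phi'+\Phi''$, where $\Phi''_j=\mathbb E[\phi_j\mid X_{-S(j)}]$. By (F1) and (F2), $\mathbb E\langle v,\Phi'\rangle^2\le C\|v\|^2$. The entries $\Phi_j''$ with $S(j)=S$ are basis coefficients of the conditional density of $X_S$. Bessel's inequality and $|\mathcal I|\le Kp$ give $\|\Phi''\|^2\le Cp$. Hence $\Sigma\preceq CI+\Gamma$ for some $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le Cp$. Since $|\Lambda_M|\le CD$, all three bounds follow.

*Part (ii).* We have $\ell^{>}=\sum_Su_S$, where $u_S=(I-\Pi_M)(V_S^P-V_S^Q)$ and $\|u_S\|_\infty\le CM^{-s}$. If $f$ is the conditional density of $X_S$, then orthogonality, (2) and (F1) give
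$$|\mathbb E[u_S\mid X_{-S}]|=|\langle u_S,f-\Pi_Mf\rangle|\le CM^{-2s}.$$
Thus $\sum_S\mathbb E[u_S\mid X_{-S}]$ is bounded by $CpM^{-2s}$. The rest of $\ell^{>}$ is centred, and its variance is at most $CpM^{-2s}$ by (F2).

*Part (iii).* For $j\in\Lambda$, put $v_j=\theta_{P,j}-\theta_{Q,j}$ and $d^\infty_j=P\phi_j-Q\phi_j$. The laws $Q_t$ with $dQ_t\propto e^{t\ell}dQ$, $0\le t\le1$, belong to $\mathcal P(\mathcal I)$. Parseval's identity and differentiation in $t$ give
$$\mathcal K:=P\ell-Q\ell=\langle v,d^\infty\rangle=\int_0^1\operatorname{var}_{Q_t}(\ell)\,dt.$$
Jensen's inequality gives $\mathcal K\ge4B(P,Q)$.

Partition $[p]$ into at most $rK$ classes so that no member of $\mathcal I$ contains two vertices of one class. Given the coordinates outside a class $E$, those in $E$ are independent and $\ell$ is additive in them. By (F1), under $Q_t$,
$$\operatorname{var}\ell\ge\sum_{i\in E}\mathbb E\operatorname{var}(\ell\mid X_{-i})\ge c\sum_{i\in E}\Big\|\ell-\int\ell\,dx_i\Big\|_2^2=c\sum_{i\in E}\sum_{j:j_i\ne0}v_j^2.$$
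Averaging over classes gives $\mathcal K\ge c\|v\|^2$. Together with $\mathcal K\le\|v\|\|d^\infty\|$, this yields
$$\|d^\infty\|^2\ge c\mathcal K\ge cB(P,Q).\tag{7}$$
By (2) and (F1), the indices outside $\Lambda_M$ contribute at most $CpM^{-2s}$ to the left side. ∎

## B Proof of Theorem 2.1

Fix $i$. All functions below depend only on the at most $rK$ coordinates in $\overline{\{i\}}$. Their marginal density $f$ lies in $[c,C]$. We identify elements of $\mathcal F_t$ with their coefficient vectors and put $U_t=\Pi_{M_t}U\in\mathcal F_t$. By (2) and Bessel's inequality,
$$\sup_x\|\varphi_t(x)\|^2\le CM_t^r,\qquad\|U-U_t\|_\infty\le CM_t^{-s},\qquad\|P[\varphi_tu]\|\le C\|u\|_2.\tag{8}$$
The definitions in Section 2.3 give
$$\frac{\bar M^r}m\le m^{-\kappa}\le\eta^2,\qquad M_t^{r-2s}\le\eta,\qquad\eta M_{t-1}^{-2s}\le CM_t^{-2s},\qquad M_0^{2s+r}\le\sqrt m.\tag{9}$$
Also $\eta\le Cm^{-c}$. Hence $J\le C$, and every batch has at least $cm$ observations.

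### B.1 The first two batches

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Consider $m'$ i.i.d. positive semidefinite matrices of dimension $k$, with norm at most $L$ and mean of norm at most $C$. For $x\le1$, their average deviates from its mean by more than $x$ in norm with probability at most $2k\exp(-cm'x^2/L)$.

The gradient of $g\mapsto\mathbb Pe^{-g}$ at $U_0$ is $-\mathbb P[\varphi_0e^{-U_0}]$. By (3) and (8), its mean has norm at most $CM_0^{-s}$. Its expected deviation is at most $C(M_0^r/m)^{1/2}$. By the bounded differences inequality and (9), the deviation is at most $M_0^{-s}$, except with probability $e^{-c\sqrt m}$. Matrix Bernstein gives $\mathbb P[\varphi_0\varphi_0^\top]\succeq cI$, except with probability $Cme^{-c\sqrt m}$.

Functions in $\mathcal F_0$ with $\|g-U_0\|_2\le M_0^{-r/2}$ are uniformly bounded by (8), so the loss is $c$-strongly convex on this ball. Since $M_0^{-s}=o(M_0^{-r/2})$, the minimizer exists, is unique, and satisfies
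$$\|g_0-U\|_2^2\le CM_0^{-2s},\qquad\|g_0-U\|_\infty^2\le C\eta.\tag{10}$$

Given such a $g_0$, the matrix $H_t=P[\varphi_t\varphi_t^\top e^{-g_0}]$ has eigenvalues in $[c,C]$. Apply matrix Bernstein to the second batch with $x=\sqrt\eta$. By (9), except with probability $Cm\exp(-cm^{\kappa/2})$,
$$\|A_t\|\le C,\qquad\|I-A_tH_t\|^2\le C\eta\qquad(1\le t\le J).\tag{11}$$
Let $\Omega$ be the event that the conclusions of this subsection hold at all vertices. A union bound gives the stated probability. From now on we condition on the first two batches and assume that $\Omega$ occurs.

### B.2 Induction over levels

Let $\mathcal G_i$ be generated by all coordinates other than $i$ in the remaining batches. For a level-$t$ estimator $g$, write $\bar g=\mathbb E[g\mid\mathcal G_i]$. We prove that
$$\operatorname{var}\langle g,u\rangle\le C\|u\|_2^2/m\quad\text{for every }u,\tag{12}$$
$$\mathbb E\|\bar g-U\|_2^2\le CM_t^{-2s}.\tag{13}$$
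The constants may grow with $t$, which is harmless because $J$ is bounded. At level 0, both claims follow from (10).

These claims imply a pointwise bound. Taking $u=\varphi_t(x)^\top\varphi_t$ in (12) gives $\operatorname{var}g(x)\le C\bar M^r/m\le C\eta$. By (8) and (13), $\|\mathbb Eg-U\|_\infty^2\le CM_t^{r-2s}\le C\eta$. With (10) and Jensen's inequality, we obtain
$$\sup_x\mathbb E\{g(x)-g_0(x)\}^2\le C\eta,\qquad\sup_x\mathbb E\{\bar g(x)-g_0(x)\}^2\le C\eta.\tag{14}$$

Assume (12)–(14) at level $t-1$, and let $g$ be given by (4).

*Proof of (12).* Put $u^*=\varphi_t^\top A_t\int\varphi_tu$. Then $\|u^*\|_2\le C\|u\|_2$ and
$$\langle g,u\rangle=\langle g^1,u\rangle+\mathbb P[u^*\mathcal E].$$
The value $\mathcal E(x)$ is affine in each $g^a(x)$. Let $\mathcal E_a(x)$ be its slope, which does not involve $g^a$. Independence of the copies and (14) show that $\mathcal E(x)$ and $\mathcal E_a(x)$ have second moments at most $C$, uniformly in $x$.

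The expected variance given the copies is therefore at most $Cm^{-1}\mathbb E\,P[(u^*\mathcal E)^2]\le C\|u\|_2^2/m$. The conditional mean is $\langle g^1,u\rangle+P[u^*\mathcal E]$. With the other copies fixed, it equals $\langle g^a,u_a\rangle$ plus a constant, where
$$u_a=u\mathbf 1_{\{a=1\}}+fu^*\mathcal E_a,\qquad\mathbb E\|u_a\|_2^2\le C\|u\|_2^2.$$
By the Efron–Stein inequality and the induction hypothesis, its variance is also at most $C\|u\|_2^2/m$.

*Proof of (13).* The copies and the fresh batch use disjoint observations, so they are conditionally independent given $\mathcal G_i$. For the same reason, $\bar g^1,\dots,\bar g^J$ and the fresh batch are independent. Hence $\bar{\mathcal E}=\mathbb E[\mathcal E\mid\mathcal G_i]$ is obtained from $\mathcal E$ by replacing each $g^a$ with $\bar g^a$.

Put $\varrho=\bar{\mathcal E}-e^{-U}$, and expand $e^{-U}=e^{-g_0}e^{g_0-U}$ to order $J$. The squared Taylor remainder is at most $C\eta^{J+1}\le C\bar M^{-2s}$. The term of order one in $\varrho$ is $-e^{-g_0}(\bar g^1-U)$. For $k\ge2$,
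$$\prod_{a=1}^k(g_0-\bar g^a)-(g_0-U)^k=\sum_{a=1}^k(U-\bar g^a)(g_0-U)^{k-a}\prod_{a'<a}(g_0-\bar g^{a'}).$$
By independence, (10), (13) and (14), this has expected squared $L^2$ norm at most $C\eta M_{t-1}^{-2s}$. Using (8) and (9), we conclude that
$$\varrho=-e^{-g_0}(\bar g^1-U_t)+\varrho',\qquad\mathbb E\|\varrho'\|_2^2\le CM_t^{-2s},\qquad\mathbb E\|\varrho\|_2^2\le CM_{t-1}^{-2s}.$$

By (3), the part $e^{-U}$ of $\bar{\mathcal E}$ contributes nothing after conditioning on $\mathcal G_i$. So $\mathbb E\{\mathbb P[\varphi_t\mathcal E]\mid\mathcal G_i\}$ is the batch average of $\mathbb E[\varphi_t(X)\varrho(X)\mid X_{-i}]$, computed with $\varrho$ held fixed. Write it as $P[\varphi_t\varrho]+\zeta$. Given $\varrho$, the vector $\zeta$ is a centred i.i.d. average, and
$$\mathbb E\|\zeta\|^2\le\frac{C\bar M^r}m\,\mathbb E\|\varrho\|_2^2\le C\eta M_{t-1}^{-2s}.$$
Substituting into (4) gives
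$$\bar g-U_t=(I-A_tH_t)(\bar g^1-U_t)+A_tP[\varphi_t\varrho']+A_t\zeta.$$
By (8), (9) and (11), each term has expected squared norm at most $CM_t^{-2s}$. This proves (13).

### B.3 Combining the vertices

Let $g^{(i)}$ be the level-$J$ estimator at vertex $i$, and let $i(j)$ be the smallest vertex in the support of $j$. Define
$$Z_j=\langle g^{(i(j))}-\bar g^{(i(j))},\phi_j\rangle,\qquad R_j=\langle\bar g^{(i(j))},\phi_j\rangle-\theta_j.$$
Summing (13) over vertices gives the bound on $R$. Next,
$$\langle v,Z\rangle=\sum_iY_i,\qquad Y_i=\Big\langle g^{(i)}-\bar g^{(i)},\sum_{j:i(j)=i}v_j\phi_j\Big\rangle.$$
The variable $Y_i$ has mean zero given $\mathcal G_i$. By the Markov property, it depends only on the coordinates in $\overline{\{i\}}$. Therefore (F2) and (12) give $\mathbb E\langle v,Z\rangle^2\le C\|v\|^2/m$. ∎

## C Proofs of Proposition 3.1 and Corollary 3.1

In the proof of the proposition, constants may depend on $\alpha$. Write $B=B(P,Q)$, $n_*=n_*(\rho)$, $\tau=2s/r$ and $z=p/\rho\ge p^{1-b}$. We may assume that $B/\rho$ exceeds a large constant, since the claim is otherwise trivial.

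*Step 1: the tuning parameters.* We have $z\le M^{2s}\le Cz$ and $\rho n_*=(pz^{1/\tau})^{1/2}$. Hence $1\le\rho n_*\le\sqrt D\le C\rho n_*$. Since $m\ge n_*$, it follows that
$$\frac Dm\le C\rho^2k_0,\qquad\lambda p\le\frac D{m\rho}\le C\min\{\rho k_0,\sqrt D\},\qquad\frac{\sqrt D}m\le C\rho,\qquad\frac1{\lambda m}\le\rho.\tag{15}$$

If $s\le r/2$, Assumption 3.2 gives $M^r\ge z^{1/\tau}\ge p$. Then $n_*\ge z\ge1$ and $m\rho=n_*\rho\le\sqrt D\le M^r$, so $\lambda=1$.

If $s>r/2$, then $p\le z^{1/(1-b)}$ gives $n_*\ge z^\omega\ge1$, with $\omega$ as in (6). Hence $z^2\le n_*^{1+\tau'}$. Using $p/z^{1/\tau}=z^2/n_*^2$, we find
$$\frac{M^{2s}}\lambda\le C\max\Big\{z,\frac{mz^2}{n_*^2}\Big\}\le Cm^{\tau'}.$$
On the other hand, $\bar M^{2s}\ge cm^{(\tau+\tau')/2}$. For $m\ge C$, therefore, $\bar M\ge M$ and $p\bar M^{-2s}\le\lambda\rho$. Also $p\le m^C$, so the event $\Omega$ on which Theorem 2.1 applies to both samples has probability at least $1-\alpha/2$.

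*Step 2: mean and variance of the witness.* For $s>r/2$, put $\psi=W-\ell$. On $\Omega$,
$$\psi=\text{const}-\ell^{>}+\langle\lambda d+\xi,\Phi\rangle,\qquad\xi=Z+R+\lambda(\hat d-d).$$
Here $Z$ and $R$ are the differences between the two samples of the vectors in Theorem 2.1, restricted to $\Lambda_M$. In particular, $\mathbb E[\|R\|^2\mathbf 1_\Omega]\le C\lambda\rho$. For $s\le r/2$, put $\psi=W$ and let $\Omega$ be the whole space. The same formula then holds without $\ell^{>}$, $Z$ and $R$.

Let $y=\lambda\|d\|^2$. Since $\operatorname{cov}\hat d=\Sigma/m$, Theorem 2.1, Lemma 2.1(i) and (15) give
$$\mathbb E[\langle\xi,d\rangle^2\mathbf 1_\Omega]\le C\Big(\frac1m+\lambda\rho+\frac{\lambda^2p}m\Big)\|d\|^2\le C\rho y,$$
$$\mathbb E[\xi^\top\Sigma\xi\,\mathbf 1_\Omega]\le C\Big(\frac Dm+\lambda\rho p+\frac{\lambda^2(D+p^2)}m\Big)\le C\rho^2k_0.$$
Also $\lambda^2d^\top\Sigma d\le C\lambda py\le C\rho k_0y$. By Lemma 2.1(ii), $\ell^{>}$ has mean at most $C\rho$ in absolute value and variance at most $C\rho^2(k_0+1)$. Markov's inequality now shows that, with probability at least $1-\alpha$,
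$$P\psi-Q\psi\ge y-C\sqrt{\rho y}-C\rho\ge\frac y2-C\rho,$$
$$\operatorname{var}_P\psi+\operatorname{var}_Q\psi\le C\rho(\rho+y)(k_0+1).$$

*Step 3: new observations.* Fix training data for which these bounds hold, and put $c_*=(P\psi+Q\psi)/2$. Consider $k\ge k_0/2$ new observations from $P$; the case of $Q$ is symmetric. Since $k_0+1\le3k$, the average $\bar\psi_k$ has variance at most $C\rho(\rho+y)$.

Suppose that $s>r/2$. Then $\bar W_k\le c_*$ requires either $\bar\ell_k\le B$ or
$$|\bar\psi_k-P\psi|\ge B+y/4-C\rho\ge(B+y)/4.$$
Since $Pe^{-\ell/2}=e^{-B}$, the first event has probability at most $e^{-kB/2}\le e^{-B/(4\rho)}\le4\rho/B$. By Chebyshev's inequality, the second has probability at most $C\rho/B$.

Suppose that $s\le r/2$. Then $\lambda=1$, and Lemma 2.1(iii) gives $y\ge cB$. Hence $P\psi-c_*\ge y/8$, and Chebyshev's inequality again gives the bound $C\rho/B$. ∎

*Proof of Corollary 3.1.* We have $\rho_m=\delta\{n_*(\delta)/m\}^{4s/(4s+r)}$, and $n_*(\delta)\ge1$ by Step 1. A large constant $C$ therefore makes $m$ large and $\rho_m/\delta$ small. For $\rho=\rho_m$, we have $k_0=1/\rho_m+m\le2m$. Apply Proposition 3.1 with $\alpha=0.05$ and $k=m$. ∎

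## D Proofs of Theorems 3.1–3.3 and 4.1(i)

*Proof of Theorem 3.1.* On an interval without a change-point, the $L_h$ statistics are independent. Exchanging the two groups of $m_h$ observations over which $W$ is averaged changes the sign of $T$ and preserves its law. Hence $\Pr(T>0)\le1/2$. By Hoeffding's inequality, the interval is significant with probability at most $e^{-0.08L_h}\le\alpha h^2/n^2$. There are at most $n/h$ intervals at scale $h$. Summed over all intervals, these bounds total at most $\alpha\sum_hh/n\le\alpha$. ∎

*Proof of Theorem 3.2.* For each $a$, take a dyadic $h\in(w_a/10,w_a/5]$. If $C$ is large, then $h\ge n_*(\delta_a)$, and $m_h$ satisfies the condition of Corollary 3.1. Choose an interval $I_a=(t,t+3h]$ of the algorithm with $t+h\le\nu_a<t+2h$. Its first third is drawn from $P_a$ and its last third from $P_{a+1}$. By Corollary 3.1 and Hoeffding's inequality, it fails to be significant with probability at most $\alpha h^2/n^2$.

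By the preceding union bound, with probability at least $1-\alpha$ all the $I_a$ are significant and every significant interval contains a change-point. On this event, some reported interval of length at most $3h$ meets $I_a$. That interval lies in $(\nu_a-5h,\nu_a+5h]$, so the change-point it contains can only be $\nu_a$. Reported intervals are disjoint and each contains a change-point. Hence there are exactly $N$ of them. ∎

*Proof of Theorem 3.3.* We choose $G$ first, then $c_1$, and then $C_\alpha$. For large $C_\alpha$, Proposition 3.1 applies with error probability $\alpha/3$. Also $k\le3n_*(\rho)$ and $(G+2)k\le\Delta/2$. The first $G$ blocks thus precede the change, and the last $G$ follow it.

Condition on training data for which the proposition holds. Except with probability $CGc_1$, all $2G$ reference averages lie on the correct side of $c_*$. In that case $\hat c$ is strictly below the first $G$ averages and strictly above the last $G$.

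Given the reference blocks, let $\pi_1$ be the probability that a new pre-change average is strictly below all of the first $G$. Let $\pi_2$ be the probability that a new post-change average is strictly above all of the last $G$. Exchangeability gives $\mathbb E\pi_1,\mathbb E\pi_2\le1/(G+1)$. On the event of the previous paragraph, the labels are conditionally independent, and blocks entirely before or after the change are mislabelled with probability at most $\pi_1$ or $\pi_2$, respectively.

A simple random walk with down-step probability $\pi$ is strictly positive at all positive times with probability at least $1-2\pi$. Apply this to the pre-change labels read backwards from $\nu$, and to the negated post-change labels read forwards. Except with probability $4/(G+1)$, both walks stay positive. Then $\hat\nu=\nu$ if $\nu$ is a block endpoint, and otherwise $\hat\nu$ is an endpoint of the block containing $\nu$. Thus
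$$|\hat\nu-\nu|\le k-1<k_0\le C_\alpha\{\delta^{-1}+n_*(\delta)^2/\Delta\}.$$
The total failure probability is at most $\alpha/3+CGc_1+4/(G+1)\le\alpha$. ∎

*Proof of Theorem 4.1(i).* The laws $P_a$ and $P_{a+1}$ share the structure $\mathcal I_a\cup\mathcal I_{a+1}$, with $2K$ in place of $K$. Let $f_S$ and $f'_S$ be their marginal densities on $S$. By (7) and Bessel's inequality, $\sum_S\|f_S-f'_S\|_2^2\ge c\delta_a$, where the sum has at most $2Kp$ terms. The densities are bounded, so one pair of marginals has Bhattacharyya distance at least $c\delta_a/p$. Enlarging that set to $r$ elements cannot decrease the distance.

By (F1), these $r$-dimensional marginals satisfy Definition 2.1 with a single interaction set and a larger constant $\beta$. Apply Corollary 3.1 in dimension $r$, with $b=0$ and signal $c\delta_a/p\le1$. It requires $m\ge Cn_\circ(\delta_a)$. The proof of Theorem 3.2 now applies with $\alpha/p^r$ in place of $\alpha$ and a union bound over subsets. ∎

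## E Proofs of Theorems 3.4 and 4.1(ii)

We use Ingster's random bumps. For unknown graphs we place them on a random matching, following Canonne et al. (2017) and Daskalakis et al. (2019).

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, such that $\int\chi=0$ and $|\chi|\le1$. For an integer $M\ge1$ and independent uniform signs $\sigma_j$, define on $[0,1]^r$
$$F(x)=\sum_{j\in\{0,\dots,M-1\}^r}\sigma_j\prod_{i=1}^r\chi(Mx_i-j_i).$$
Then $|F|\le1$, $F$ integrates to zero in each variable, and $\|F\|_2^2=c_\chi:=\|\chi\|_2^{2r}$. If $|u|\le1$, then $\langle F,u\rangle$ is a sum of $M^r$ independent signs with weights at most $M^{-r}$. Hence, for $0\le x\le1$,
$$\mathbb E(1+x\langle F,u\rangle)^k\le\exp(k^2x^2M^{-r}/2).\tag{16}$$

Take $q\asymp p$ disjoint $r$-subsets of $[p]$. Let $Q$ make them independent with densities $1+\varepsilon F_1,\dots,1+\varepsilon F_q$, where the $F_i$ are independent copies of $F$. The other coordinates are independent and uniform. Let $P_0$ be the uniform law. Choose
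$$\varepsilon^2=16\delta/(c_\chi q),\qquad M=\lfloor(c_2/\varepsilon)^{1/s}\rfloor,$$
with $c_2\le1/2$ small. For $\delta\le cp$, we have $M\ge1$, $\varepsilon\le1/2$ and $\|\log(1+\varepsilon F_i)\|_{\mathcal H^s}\le\beta$. The inequality $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/2$ gives $B(P_0,Q)\ge\delta$. Moreover,
$$\mathrm{KL}(Q\|P_0)\le q\varepsilon^2\le C\delta,\qquad\varepsilon^4M^{-r}\le\frac C{p\,n_*(\delta)^2}.\tag{17}$$
Write $\bar Q_k=\mathbb E\,Q^{\otimes k}$ for the mixture law of $k$ observations.

*Proof of Theorem 3.4.* A greedy choice gives $q\ge c_0p/(rK)$ disjoint members of $\mathcal I$ of size $r$. With $F'$ an independent copy of $F$, (16) and (17) give
$$\Psi(k):=\mathrm{KL}(\bar Q_k\|P_0^{\otimes k})\le\log\{1+\chi^2(\bar Q_k\|P_0^{\otimes k})\}=q\log\mathbb E(1+\varepsilon^2\langle F,F'\rangle)^k\le\frac{Ck^2}{n_*(\delta)^2}.$$

For (i), compare $P_0^{\otimes n}$ with $P_0^{\otimes(n-\Delta)}\otimes\bar Q_\Delta$. By Pinsker's inequality, their total variation distance is at most $0.1$ when $c$ is small.

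For (ii), put $w=\lfloor c\{\delta^{-1}+n_*(\delta)^2/\Delta\}\rfloor$. Since $\delta^{-1}\le n_*(\delta)\le\Delta$, we have $w\le\Delta$. Compare a change from $P_0$ to $Q$ at $n-\Delta-w$ with one at $n-\Delta$. For a fixed $Q$, the divergence between these models is at most $Cw\delta$. For random $Q$, it equals
$$\mathrm{KL}(\bar Q_{\Delta+w}\|P_0^{\otimes w}\otimes\bar Q_\Delta)=\Psi(\Delta+w)-\Psi(\Delta).$$
The increment $\Psi(k+1)-\Psi(k)$ is minus the conditional differential entropy of one observation given $k$ others. It is nondecreasing in $k$ by exchangeability. Thus $\Psi$ is convex, and the last display is at most $(w/\Delta)\Psi(2\Delta)\le Cw\Delta/n_*(\delta)^2$.

One of the two divergences is therefore at most $Cc$. For small $c$, the corresponding pair of laws has total variation distance at most $0.1$, while the change-points differ by $w$. Le Cam's two-point bound proves (ii). ∎

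*Proof of Theorem 4.1(ii).* Put $q=\lfloor p/r\rfloor$. Select single coordinates $x_1,\dots,x_q$ and disjoint groups $y_1,\dots,y_q$ of $r-1$ further coordinates. For a uniform random permutation $\pi$, let $Q$ have density $\prod_i\{1+\varepsilon F_i(x_i,y_{\pi(i)})\}$. Let $Q'$ be an independent copy. Integrating out the $x_i$ shows that the inner product of the two densities is
$$\int\prod_{i=1}^q\{1+\varepsilon^2G_i(y_{\pi(i)},y_{\pi'(i)})\}\,dy,\qquad G_i(y,y')=\int F_i(x,y)F_i'(x,y')\,dx.$$

Each $G_i$ integrates to zero in either argument. When the product is expanded, only unions of complete cycles of $\pi^{-1}\pi'$ survive. The inner product thus factors over cycles, and a cycle of length $l$ contributes $1+\varepsilon^{2l}\langle F_i,u\rangle$. Here $i$ is any index on the cycle, and $u$ satisfies $|u|\le1$ and does not involve $F_i$. Given the permutations, distinct cycles use independent signs.

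Let $Y_l$ be the number of cycles of length $l$, and put $t_l=\Delta^2\varepsilon^{4l}M^{-r}/2$. By (16),
$$1+\chi^2(\bar Q_\Delta\|P_0^{\otimes\Delta})\le\mathbb E\prod_le^{t_lY_l}.$$
Counting choices of disjoint cycles in a uniform permutation gives $\mathbb E\prod_l\binom{Y_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. Expanding each factor $\{1+(e^{t_l}-1)\}^{Y_l}$ then bounds the right side by
$$\exp\Big\{\sum_{l\ge1}\frac{e^{t_l}-1}l\Big\}\le e^{3t_1}\qquad\text{if }t_1\le1,$$
because $t_l\le16^{1-l}t_1$. By (17), $t_1\le C\Delta^2/n_\circ(\delta)^2$. For $\Delta\le cn_\circ(\delta)$ with $c$ small, the total variation distance between $P_0^{\otimes n}$ and $P_0^{\otimes(n-\Delta)}\otimes\bar Q_\Delta$ is at most $0.1$. ∎
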